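\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathsf{Expand}}
\newcommand{\D}{\mathsf{Decomp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\val}{val}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{Conversions for a Fixed Family of Orthogonal Polynomials\\
in Logarithmic Depth and Quasi-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a family of orthogonal polynomials over any field. We show that the conversions
to and from the monomial basis, in degree less than $n$, have circuits of fan-in two,
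depth $O(\log n)$ and size $O(n\log^{2+\varepsilon}n)$, for every $\varepsilon>0$.
The scalars in these circuits depend on the family; they are precomputed once, in
quasi-linear time.
\end{abstract}

\section{Introduction}

Let $\K$ be a field. Consider the polynomials in $\K[x]$ given by $F_{-1}=0$, $F_0=1$ and
\begin{equation}\label{eq:rec}
F_i=(a_ix+b_i)F_{i-1}+c_iF_{i-2}\qquad(i\ge1),
\end{equation}
where $a_i,b_i,c_i\in\K$ and $a_i\ne0$. They form a basis of $\K[x]$, which is called
orthogonal when no $c_i$ vanishes. Bostan, Salvy and Schost~\cite{BSS} studied the two
changes of basis below.

\begin{description}
\item[Expansion Problem ($\E_n$).] From $\alpha_0,\dots,\alpha_{n-1}\in\K$, find the
monomial coefficients of $A=\sum_{i<n}\alpha_iF_i$.
\item[Decomposition Problem ($\D_n$).] From the monomial coefficients of $A$, find
$\alpha_0,\dots,\alpha_{n-1}$.
\end{description}

Their main theorem solves both in $O(\M(n)\log n)$ operations, where $\M(n)$ is the cost of
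a product in degree $n$. The algorithms perform $\log n$ rounds of polynomial products, one
after the other, and so have depth $O(\log^2n)$. We remove one logarithm from the depth
while keeping the number of operations quasi-linear, that is, $n\log^{O(1)}n$.

We regard the family $(F_i)$ as fixed, so that both problems are linear maps. A
\emph{linear circuit} is a straight-line program whose gates compute $\lambda v+\mu w$,
where $v,w$ are inputs or earlier gates and $\lambda,\mu\in\K$ are fixed \emph{scalars}.
Its \emph{size} is the number of gates, and its \emph{depth} is the length of a longest
path.

\begin{Theorem}\label{th:main}
Let $\varepsilon>0$ and $0\le\delta\le1/2$. For any field $\K$ and any fixed
family~\eqref{eq:rec}, Problems $\E_n$ and $\D_n$ have linear circuits of
\[
\text{depth } O(\log^{1+\delta}n)\qquad\text{and}\qquad
\text{size } O(n\log^{2-\delta+\varepsilon}n).
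\]
The implied constants depend only on $\varepsilon$. The scalars can be computed from
$(a_i,b_i,c_i)_{i\le n}$ in $n\log^{O(1)}n$ operations in $\K$.
\end{Theorem}

The main case is $\delta=0$. The depth $O(\log n)$ is then optimal for $\E_n$, for every
orthogonal family. Indeed, if $F_i(0)$ and $F_{i+1}(0)$ both vanished, running~\eqref{eq:rec}
backwards would give $F_0(0)=0$. Thus $A(0)$ depends on at least $\lfloor n/2\rfloor$
inputs. For $\delta>\varepsilon$, the theorem gives size $o(n\log^2n)$ and depth
$o(\log^2n)$ at once.

The precomputation is not counted in the size or in the depth. For a single conversion in
which $a_i,b_i,c_i$ are part of the input, we do not improve on~\cite{BSS}.

The proof applies to other maps as well.

\begin{Corollary}\label{cor}
Over any field, the bounds of Theorem~\ref{th:main} also hold for the following maps, their
inverses and their transposes:
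\begin{enumerate}
\item[(i)] expansion from a fixed basis given by
$F_i=a_ixF_{i-1}+\sum_{t=1}^rc_{i,t}F_{i-t}$, where $a_i\ne0$, $F_0=1$ and $F_i=0$ for
$i<0$ (the implied constants now depend on $r$ too);
\item[(ii)] evaluation of a polynomial of degree less than $n$ at fixed distinct points
$x_0,\dots,x_{n-1}\in\K$;
\item[(iii)] the transform $(\alpha_i)_{i<n}\mapsto(\sum_{i<n}\alpha_iF_i(x_j))_{j<n}$, for
such a basis and such points.
\end{enumerate}
\end{Corollary}

\paragraph*{Previous work.}
The algorithms of~\cite{BSS} build on the fast polynomial transforms of Driscoll, Healy and
Rockmore~\cite{DHR} and of Potts, Steidl and Tasche~\cite{PST}, which use precomputed
constants as we do. De Sa et al.~\cite{DGPRR} treat recurrences of any bounded order, also
with precomputation. All these methods traverse a product tree, as does the multipoint
evaluation of Borodin and Moenck~\cite{BM}. For many classical families the tree can be
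avoided, and the cost drops to $O(\M(n))$~\cite{BSS2}.

The standard way to lower the depth is to give the tree arity $k$. This multiplies the size
by about $k/\log k$ and yields depth $O(\log^2n/\log k)$. One gets depth
$O(\log^2n/\log\log n)$ in quasi-linear size, or depth $O(\log n)$ in size
$n^{1+\varepsilon}$. We know of no better published trade-off, either for a general fixed
family or for evaluation at general fixed points. Van der Hoeven~\cite{vdH} combines a
larger arity with precomputed transforms to save a factor $\log\log n$ in the size of
remainder trees. Shoup and Smolensky~\cite{ShSm} prove size-depth lower bounds for
evaluation at fixed points. Recent work on shallow circuits for polynomial arithmetic
includes~\cite{AW,AKR}.

Over $\mathbb{C}$, Fourier transforms are now known to have size $o(n\log n)$~\cite{OAI},
and even $O(n\sqrt{\log n})$~\cite{Ye}. For a fixed complex family, this lowers the size of
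the tree algorithms to $O(n\log^{3/2}n)$, but their $\log n$ successive rounds remain. Over
that field, the gain in Theorem~\ref{th:main} is thus in the depth alone.

\paragraph*{Main ideas.}
If polynomials are stored by their values, a product has constant depth. The expensive step
in a product tree is \emph{extrapolation}: as degrees grow, more values are needed, and
each new value depends on all the old ones. We avoid this in three steps.

First, we lift $\K[x]$ to a ring of polynomials in two variables $u,z$, and evaluate $z$ at
power series $\xi_i\in\K[[u]]$. These points are clustered like the $2$-adic integers.
With twofold oversampling, a new value is determined modulo $u^W$ by $2W$ nearby values,
whatever the degree (Lemma~\ref{lem:local}).

Second, the multipliers in the tree are fixed, so each one can be lifted separately, with
degree $O(\log n)$ in $u$. These degrees add up along a path, so the precision
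$W=O(\log^2n)$ loses no information. We can then cross $\Theta(\log\log n)$ levels of the
tree in depth $O(\log\log n)$. For $\delta>0$, we use a smaller $W$ and reduce the degree
in $u$ from time to time.

Third, we never map the result back to $\K[x]$, which would require another product tree.
We multiply the results of two trees and apply a linear form. By transposition, this gives
circuits for matrices of the form $[L(P_iP'_j)]$, and both conversions are of this form.

Several ingredients have well-known ancestors. Oversampling followed by local interpolation
is the principle of nonuniform Fourier transforms~\cite{DR}. Exact results are extracted
from approximations over power series in~\cite{Bini}, and lifting with controlled growth is
central to~\cite{KU}. The points $\xi_i$ lie on a Cantor Julia set of the kind studied
in~\cite{Kiwi}. They imitate the well-distributed sequences of Amice~\cite{Amice}, and our
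basis $(B_j)$ imitates the Fermat basis of integer-valued polynomials~\cite{CC}.
Lemma~\ref{lem:fft} is a Fourier transform along a tower of quadratic maps, as
in~\cite{Cantor,ECFFT}. The use of a Hankel matrix and a transposed tree comes
from~\cite{BSS}.

\section{Extrapolation Problem}\label{sec:extra}

This section sets up the representation by values and shows how to extrapolate it in small
depth. We use two known facts.

\begin{itemize}
\item[(M)] Over any field, multiplication by a fixed polynomial, in degree less than $t$,
has a linear circuit of size $O(t\log t\log\log t)$ and depth $O(\log t)$. This is the
Sch\"onhage--Strassen algorithm in the form of~\cite{CK}; its depth satisfies
$D(t)\le D(O(\sqrt t))+O(\log t)$. Kronecker substitution extends this to two variables.
Division by a fixed monic polynomial, over any commutative ring, reduces to two products by
fixed polynomials~\cite[Chap.~9]{GG}.
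\item[(T)] If a $q\times p$ matrix has a linear circuit of size $S$ and depth $D$, its
transpose has one of size $O(S+p+q)$ and depth $O(D+\log(p+q))$. Indeed, by~\cite{HKP} one
can make all fan-outs at most two within these bounds, by inserting identity gates. One
then reverses the edges~\cite[Th.~13.20]{BCS}.
\end{itemize}

Logarithms are in base two. Here and in Section~\ref{sec:expand}, $n=2^d$ with $d\ge3$, and
we assume $\varepsilon\le1$, as we may. Let $k$, $s$ and $\tau$ be the least powers of two
such that
\[
k\ge d^{\varepsilon/3},\qquad s\ge d+3,\qquad \tau\ge\max(4,d^{1-\delta}),
\]
and put $W=16\tau s$. Then $k\ge2$, $\tau\le s\le n$ and $W=O(d^2)$. A product by a fixed
polynomial is \emph{short} if it involves $t=O(d^4)$ coefficients. By (M), it has size
$O(tk)$ and depth $O(\log d)$.

\paragraph*{A ring of lifts.}
In $\K[u,u^{-1}][z]$, define
\[
\psi(z)=\frac{z^2-z}{u},\qquad z_0=z,\qquad z_{h+1}=\psi(z_h).
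\]
For an integer $j=\sum_hj_h2^h$ with binary digits $j_h$, put $B_j=\prod_hz_h^{j_h}$ and
$|j|=\sum_hj_h$. The degree of $B_j$ in $z$ is exactly $j$. Let
\[
\cA(w,m)=\operatorname{span}_\K\{u^tB_j:\ t\ge0,\ 0\le j<m,\ t+|j|\le w\}.
\]

Let $\pi:\K[u,u^{-1}][z]\to\K[x,x^{-1}]$ be the $\K$-algebra morphism with $\pi(u)=x$ and
$\pi(z)=x^{s+1}$, and put $\zeta_h=\pi(z_h)$. We have $\zeta_{h+1}=\zeta_h(\zeta_h-1)/x$.
By induction, for $h\le s$, $\zeta_h$ is a monic polynomial of degree $2^hs+1$ and
valuation $s+1-h$. In particular, $\pi(B_j)$ is a polynomial of degree $js+|j|$ for
$j<2^s$.

\begin{Lemma}\label{lem:ring}
\begin{enumerate}
\item[(a)] $\cA(w,m)\,\cA(w',m')\subset\cA(w+w',m+m'-1)$.
\item[(b)] Let $m=2^h$ with $h\le s$. Every $f\in\K[x]$ of degree at most $ms$ equals
$\pi(\tilde f)$ for some $\tilde f\in\cA(s+h,m)\subset\cA(2s,m)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) View a product as a polynomial in $u,z_0,z_1,\dots$, of total degree at most $w+w'$.
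Replace factors $z_h^2$ by $z_h+uz_{h+1}$ as long as possible. This does not raise the
total degree of a monomial, and it lowers its degree in the variables $z_h$. The process
therefore ends, with a combination of terms $u^tB_j$ such that $t+|j|\le w+w'$. Comparing
degrees in $z$ shows that only indices $j\le m+m'-2$ remain.

(b) For $h=0$, take $\tilde f=f(u)$. For $h\ge1$, Euclidean division gives
$f=f_0+\zeta_{h-1}f_1$, where $f_0$ and $f_1$ have degree at most $2^{h-1}s$. By induction,
$\tilde f=\tilde f_0+z_{h-1}\tilde f_1$ works, because $z_{h-1}B_j=B_{j+2^{h-1}}$ for
$j<2^{h-1}$.
\end{proof}

\paragraph*{Evaluation points.}
Let $\cO=\K[[u]]$. Write $\val$ for the $u$-adic valuation, and $\nu$ for the $2$-adic
valuation on $\mathbb{Q}$. In every characteristic, $0$ and $1$ are simple roots of
$z^2-z$. By Hensel's lemma, there is a unique sequence $(\xi_i)_{i\ge0}$ in $\cO$ with
$\xi_0=0$ and
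\[
\psi(\xi_{2i+e})=\xi_i,\qquad \xi_{2i+e}\equiv e\bmod u\qquad(i\ge0,\ e\in\{0,1\}).
\]
It satisfies
\begin{equation}\label{eq:metric}
\val(\xi_i-\xi_j)=\nu(i-j)\qquad(i\ne j).
\end{equation}
This is clear when $i-j$ is odd. Otherwise it follows by induction from
\[
(\xi_i-\xi_j)(\xi_i+\xi_j-1)=u\,(\xi_{\lfloor i/2\rfloor}-\xi_{\lfloor j/2\rfloor}),
\]
since $\xi_i+\xi_j-1\equiv\pm1\bmod u$.

Let $\cP_m$ be the $\cO$-module spanned by $B_0,\dots,B_{m-1}$; it contains every
$\cA(w,m)$. As $z_h(\xi_i)=\xi_{\lfloor i/2^h\rfloor}$, the values of $f\in\cP_m$ at the
points $\xi_i$ lie in $\cO$. Put $R=\cO/(u^W)$, and define the \emph{table} of length $N$
of $f$ by
\[
T_N(f)=\big(f(\xi_i)\bmod u^W\big)_{0\le i<N}\in R^N.
\]
A table is stored as $NW$ elements of $\K$. The table of a product is the pointwise product
of the tables.

\begin{Lemma}\label{lem:fft}
Let $2^h\le N$ be powers of two. Every $f\in\cP_N$ can be written uniquely as
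\[
f=\sum_{e<2^h}B_e(z)\,f_e(z_h),\qquad f_e\in\cP_{N/2^h}.
\]
One can pass from $T_N(f)$ to the tables $T_{N/2^h}(f_e)$, and back, in size $O(hNWk)$ and
depth $O(h\log d)$. For $2^h=N$, this converts between $T_N(f)$ and the coefficients of $f$
on the basis $(B_j)$, taken modulo $u^W$.
\end{Lemma}

\begin{proof}
The decomposition follows from $B_{2^hj+e}=B_e(z)B_j(z_h)$. For $h=1$, we have
\[
f(\xi_{2i})=f_0(\xi_i)+\xi_{2i}f_1(\xi_i),\qquad
f(\xi_{2i+1})=f_0(\xi_i)+\xi_{2i+1}f_1(\xi_i).
\]
The determinant $\xi_{2i+1}-\xi_{2i}$ of this system is a unit of $\cO$. Each direction
thus takes $O(N)$ short products, done in parallel. The general case repeats this step $h$
times.
\end{proof}

\paragraph*{Local interpolation.}
Extrapolating with Lemma~\ref{lem:fft} would take $\log N$ successive steps. The next lemma
shows that, when the table is twice as long as necessary, a few of its entries are enough.

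\begin{Lemma}\label{lem:local}
Let $N\ge2$ be a power of two, $p=\min(N,2W)$ and $q=N/p=2^\rho$. Fix $0\le e<q$, and put
\[
y_j=u^{-\rho}(\xi_{e+qj}-\xi_e)\quad(j\ge0),\qquad
\lambda_{j,i}=\prod_{\substack{0\le i'<p\\ i'\ne i}}\frac{y_j-y_{i'}}{y_i-y_{i'}}
\quad(0\le i<p\le j).
\]
Then $y_j$ and $\lambda_{j,i}$ lie in $\cO$. For all $f\in\cP_{N/2}$ and $j\ge p$,
\begin{equation}\label{eq:local}
f(\xi_{e+qj})\equiv\sum_{i<p}\lambda_{j,i}\,f(\xi_{e+qi})\pmod{u^W}.
\end{equation}
\end{Lemma}

\begin{proof}
By~\eqref{eq:metric}, $y_j\in\cO$ and $\val(y_i-y_j)=\nu(i-j)$. Hence $\val\lambda_{j,i}$
is the $2$-adic valuation of the integer
\[
\prod_{i'\ne i}\frac{j-i'}{i-i'}=\pm\binom{j}{i}\binom{j-i-1}{p-1-i},
\]
and so it is nonnegative.

Put $g(y)=f(\xi_e+u^\rho y)$ and $\omega(y)=\prod_{i<p}(y-y_i)$. Write $g=g_1\omega+g_0$ in
$\K((u))[y]$, with $\deg g_0<p$. The left side of~\eqref{eq:local} is $g(y_j)$. By
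Lagrange's formula, the right side is $g_0(y_j)$. If $p=N$, then $g_1=0$ and we are done.

Suppose that $p=2W$, so that $N/2=2^\rho W$. We bound the pole of $g$ at $u=0$. Let
$Z_h=z_h(\xi_e+u^\rho y)$. The identity
$\psi(\xi+\Delta)=\psi(\xi)+\Delta(2\xi-1+\Delta)/u$ gives, by induction,
\[
Z_h\in\xi_{\lfloor e/2^h\rfloor}+u^{\rho-h}\cO[y]\subset\cO[y]\qquad(0\le h\le\rho).
\]
For $t\ge0$, the map $\psi$ sends $u^{-t}\cO[y]$ into $u^{-2t-1}\cO[y]$. Therefore
$Z_{\rho+i}\in u^{1-2^i}\cO[y]$ for $i\ge0$. Each of $B_0,\dots,B_{N/2-1}$ is a product of
distinct $z_h$ with $h<\rho+\log W$, and $\sum_{i<\log W}(2^i-1)\le W-1$. Thus
$g\in u^{1-W}\cO[y]$. Since $\omega$ is monic with coefficients in $\cO$, we also have
$g_1\in u^{1-W}\cO[y]$.

On the other hand, $p$ is a power of two, so
\[
\val\omega(y_j)=\nu\big(j(j-1)\cdots(j-p+1)\big)\ge\nu(p!)=p-1=2W-1.
\]
The error $g_1(y_j)\omega(y_j)$ therefore has valuation at least $W$.
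\end{proof}

\begin{Lemma}\label{lem:extra}
Let $N\ge2$ and $k'\le k$ be powers of two. There is a linear circuit
$\mathsf{Extrapolate}$, of size $O(NWk^3)$ and depth $O(\log d)$, that maps $T_N(f)$ to
$T_{k'N}(f)$ for all $f\in\cP_{N/2}$.
\end{Lemma}

\begin{proof}
Keep the notation of Lemma~\ref{lem:local} and its proof. We treat the $q$ values of $e$ in
parallel. For one of them, let $v_i\in\K[u]$ be the entry of index $e+qi$ of the table,
with $\deg v_i<W$. We need $\sum_{i<p}\lambda_{j,i}v_i$ modulo $u^W$ for $p\le j<k'p$.

We have $\val\omega'(y_i)=\nu(i!\,(p-1-i)!)<p$. So the polynomial
\[
U(y)=\sum_{i<p}v_i\,\frac{u^p}{\omega'(y_i)}\,\frac{\omega(y)}{y-y_i}
\]
lies in $\cO[y]$, and $U(y_j)=u^p\sum_i\lambda_{j,i}v_i$. It is enough to compute $U$ and
its values over the ring $\cO/(u^{W+p})$, which has dimension at most $3W$.

We do this with ordinary product trees of arity at most $k$ on $p$ leaves. For a set $I$ of
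leaves, let $\omega_I=\prod_{i\in I}(y-y_i)$. To get $U$, we start from
$v_iu^p/\omega'(y_i)$ at the leaves. A node $I$ adds the results of its children $J$, each
multiplied by $\omega_I/\omega_J$. To evaluate $U$, we use one tree for each of the $k'-1$
blocks of $p$ new points. There, a node $J$ reduces the result of its parent modulo
$\omega_J$.

In both cases, a node with $t$ leaves performs $O(k)$ short products on $O(tW)$
coefficients. A level thus has size $O(pWk^2)$ and depth $O(\log d)$. A tree has
$\lceil\log p/\log k\rceil=O(1)$ levels, since $p=O(d^2)$ and $k\ge d^{\varepsilon/3}$.
There are $qk'$ trees in all.
\end{proof}

\paragraph*{Carries.}
The last tool lowers the degree in $u$ of a lift without changing its image by $\pi$. It is
needed only for $\delta>0$. To keep it cheap, we shrink the table by a factor $\tau$ before
computing coefficients.

\begin{Lemma}\label{lem:carry}
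Let $m$ be a power of two with $4\tau\le m\le n$. There is a linear circuit
$\mathsf{Carry}$, of size $O(msdk^2)$ and depth $O(d\log d)$, with the following property.
For every $f\in\cA(4\tau s,3m)$, it maps $T_{8m}(f)$ to $T_{8m}(\hat f)$, for some
$\hat f\in\cA(2\tau s,4m)$ with $\pi(\hat f)=\pi(f)$.
\end{Lemma}

\begin{proof}
Put $\kappa=\log\tau$ and $\mu=m/\tau$. Write $f=\sum_{e<\tau}B_e(z)f_e(z_\kappa)$ as in
Lemma~\ref{lem:fft}. Let $\beta_e=\pi(B_e)$, a polynomial of degree at most
$(\tau-1)s+\kappa\le\tau s$. Then
\[
g=\sum_{e<\tau}\beta_e(u)f_e=\sum_{j<3\mu}g_j(u)B_j
\]
satisfies $\pi(g(z_\kappa))=\pi(f)$ and $\deg g_j\le5\tau s$. Since $\zeta_\kappa$ is monic
of degree $\tau s+1$, we can write
\[
g_j(u)=\sum_{t=0}^4g_{j,t}(u)\,\zeta_\kappa(u)^t,\qquad\deg g_{j,t}\le\tau s.
\]
Define
\[
G_t=\sum_{j<3\mu}g_{j,t}(u)B_j,\qquad \hat g=\sum_{t=0}^4z^tG_t,\qquad
\hat f=\hat g(z_\kappa).
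\]
As $\pi(z_\kappa)=\pi(\zeta_\kappa(u))$, we have $\pi(\hat f)=\pi(g(z_\kappa))=\pi(f)$.
Next, $B_j(z_\kappa)=B_{\tau j}$, and $|\tau j|\le s$ because $\tau j<3n<2^s$. Thus
$G_t(z_\kappa)\in\cA(\tau s+s,3m)$, while $z_\kappa\in\cA(1,\tau+1)$. By
Lemma~\ref{lem:ring}(a),
\[
\hat f\in\cA(\tau s+s+4,\,3m+4\tau)\subset\cA(2\tau s,4m).
\]

The circuit first computes the tables $T_{8\mu}(f_e)$ by Lemma~\ref{lem:fft}, and combines
them into $T_{8\mu}(g)$. This has size $O(\kappa mWk)=O(msdk^2)$ and depth $O(\log^2d)$.

Lemma~\ref{lem:fft} then gives the $g_j$ modulo $u^W$, hence exactly, since $5\tau s<W$.
Four divisions for each $j$ give the $g_{j,t}$. Five more uses of Lemma~\ref{lem:fft} give
the tables $T_{8\mu}(G_t)$, from which we form $T_{8\mu}(\hat g)$. These steps have size
$O(d\mu Wk)=O(msdk)$ and depth $O(d\log d)$.

Finally $\hat f(\xi_i)=\hat g(\xi_{\lfloor i/\tau\rfloor})$, so $T_{8m}(\hat f)$ is
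obtained by repeating entries.
\end{proof}

\section{Expansion Problem}\label{sec:expand}

We now run a product tree on tables. The decomposition problem will need a different tree,
so we work in some generality.

A \emph{tree of order $r$} is a family of $r\times r$ matrices $\bQ^{(\ell,i)}$ over
$\K[x]$, for $0\le\ell<d$ and $0\le i<2^{d-\ell}$, such that the entries of
$\bQ^{(\ell,i)}$ have degree at most $2^\ell$. Let $\be$ be the row vector
$(1,0,\dots,0)$. The \emph{polynomials of the tree} are
\[
P_i=\be\,\bQ^{(0,i)}\bQ^{(1,\lfloor i/2\rfloor)}\cdots
\bQ^{(d-1,\lfloor i/2^{d-1}\rfloor)}\,\be^t\qquad(0\le i<n).
\]
They have degree less than $n$. If we put
\begin{equation}\label{eq:tree}
\bv^{(0,i)}=\alpha_i\be,\qquad
\bv^{(\ell+1,i)}=\bv^{(\ell,2i)}\bQ^{(\ell,2i)}+\bv^{(\ell,2i+1)}\bQ^{(\ell,2i+1)},
\end{equation}
then $\bv^{(\ell,i)}$ has degree less than $2^\ell$, and the first entry of $\bv^{(d,0)}$
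is $\sum_i\alpha_iP_i$. From now on, implied constants may depend on $r$.

\paragraph*{Going up a tree.}
The algorithm behind the next lemma is summarized in Figure~\ref{fig:lift}.

\begin{Lemma}\label{lem:lift}
Let $N=8n/s$. For any fixed tree, there is a linear circuit of depth $O(d^{1+\delta})$ and
size $O(nd^{2-\delta+\varepsilon})$ that maps each $\alpha\in\K^n$ to $T_N(f)$, for some
$f\in\cA(4\tau s,N/2)$ with $\pi(f)=\sum_i\alpha_iP_i$.
\end{Lemma}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{12.5cm}
\begin{center}\underline{$\mathsf{Lift}(\alpha)$}\end{center}
\textbf{Input:} $\alpha_0,\dots,\alpha_{n-1}$ (the tree is fixed)\\
\textbf{Output:} $T_{8n/s}(f)$, where $\pi(f)=\sum_i\alpha_iP_i$
\begin{tabbing}
\qquad\=\kill
$m\leftarrow1$; \ $t\leftarrow0$\\
$V_i\leftarrow$ eight copies of $\bv^{(\log s,\,i)}(u)$, for all $i$\\
\textbf{while} $ms<n$ \textbf{do}\\
\>$k'\leftarrow\min(k,\,n/(ms))$; \ $m'\leftarrow k'm$\\
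\>$V'_i\leftarrow\mathsf{Extrapolate}(V_i)\cdot T_{8m'}(\tilde\bS_i)$, for all $i$\\
\>$V_j\leftarrow\sum_{\lfloor i/k'\rfloor=j}V'_i$, for all $j$\\
\>$m\leftarrow m'$; \ $t\leftarrow t+1$\\
\>\textbf{if} $t=\tau$ \textbf{then} $V_j\leftarrow\mathsf{Carry}(V_j)$ for all $j$, and
$t\leftarrow0$\\
\textbf{return} the first component of $V_0$
\end{tabbing}
\end{minipage}}
\caption{Going up a tree on tables. The tables $T_{8m'}(\tilde\bS_i)$ are precomputed.}
\label{fig:lift}
\end{figure}

\begin{proof}
We reach level $\ell=\log s$ by applying~\eqref{eq:tree} directly. This uses only short
products, and has size $O(nk\log d)$ and depth $O(\log^2d)$.

The remaining levels are crossed in \emph{stages} of $\log k$ levels; the last stage may be
shorter. After every $\tau$ stages we apply $\mathsf{Carry}$. Consider a stage that starts
at level $\ell$. Put $m=2^\ell/s$, and let $t<\tau$ be the number of stages done since the
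last carry, or since the start. We maintain the following invariant:
\begin{quote}
for each $i$, we hold $T_{8m}(\tilde\bv_i)$, for a vector $\tilde\bv_i$ with entries in
$\cA(2\tau s+2st,\,4m)$ such that $\pi(\tilde\bv_i)=\bv^{(\ell,i)}$.
\end{quote}
At the start, $m=1$ and we take $\tilde\bv_i=\bv^{(\ell,i)}(u)$. This vector does not
involve $z$, so its table consists of eight copies of it.

Suppose that the stage ends at level $\ell'$, and put $k'=2^{\ell'-\ell}\ge2$ and
$m'=k'm$. Unrolling~\eqref{eq:tree} gives
\[
\bv^{(\ell',j)}=\sum_{\lfloor i/k'\rfloor=j}\bv^{(\ell,i)}\,\bS_i,\qquad
\bS_i=\bQ^{(\ell,i)}\bQ^{(\ell+1,\lfloor i/2\rfloor)}\cdots
\bQ^{(\ell'-1,\lfloor 2i/k'\rfloor)}.
\]
The matrix $\bS_i$ is fixed and has degree less than $2^{\ell'}=m's$. By
Lemma~\ref{lem:ring}(b), it has a lift $\tilde\bS_i$ with entries in $\cA(2s,m')$. Put
\[
\tilde\bv'_j=\sum_{\lfloor i/k'\rfloor=j}\tilde\bv_i\,\tilde\bS_i .
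\]
Then $\pi(\tilde\bv'_j)=\bv^{(\ell',j)}$. Since $4m+m'\le3m'$, Lemma~\ref{lem:ring}(a)
shows that the entries of $\tilde\bv'_j$ lie in $\cA(2\tau s+2s(t+1),\,3m')$.

The entries of $\tilde\bv_i$ lie in $\cP_{4m}$, so Lemma~\ref{lem:extra} yields
$T_{8m'}(\tilde\bv_i)$. Pointwise products by the fixed tables $T_{8m'}(\tilde\bS_i)$,
followed by sums of $k'$ terms, give $T_{8m'}(\tilde\bv'_j)$. If $t+1<\tau$, the invariant
holds at level $\ell'$. If $t+1=\tau$, the entries lie in $\cA(4\tau s,3m')$, and
$m'\ge2^\tau\ge4\tau$ because each stage at least doubles $m$. Lemma~\ref{lem:carry} then
restores the invariant with $t=0$. At level $d$, the first entry of $\tilde\bv_0$ is the
required $f$.

It remains to count. Level $\ell$ has $n/(ms)$ nodes, and a stage spends $O(mWk^3)$ gates
on each. So a stage has size $O(n\tau k^3)$ and depth $O(\log d)$. There are
$\sigma=O(d/\log d)$ stages. There are at most $\sigma/\tau=O(d^\delta/\log d)$ rounds of
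carries, each of size $O(ndk^2)$ and depth $O(d\log d)$. The total depth is
$O(d+d^{1+\delta})$. The total size is
\[
O\big(nk^3(\tau d+d^{1+\delta})\big)=O(nd^{2-\delta+\varepsilon}),
\]
because $\tau=O(d^{1-\delta})$, $k^3=O(d^\varepsilon)$ and $\delta\le1/2$.
\end{proof}

\paragraph*{Pairing two trees.}
Lemma~\ref{lem:lift} returns a table, not a list of coefficients. We read this table by
running a second tree backwards.

\begin{Theorem}\label{th:pair}
Let $(P_i)_{i<n}$ and $(P'_j)_{j<n}$ be the polynomials of two fixed trees of order at most
$r$, and let $L:\K[x]\to\K$ be a fixed linear form. The matrix
$\mathbf{G}=[L(P_iP'_j)]_{j,i}$ has a linear circuit of depth $O(d^{1+\delta})$ and size
$O(nd^{2-\delta+\varepsilon})$. Its scalars can be computed in $nd^{O(1)}$ operations from
the two trees and the moments $L(x^i)$, $i<2n$.
\end{Theorem}

\begin{proof}
We may assume that $L(x^i)=0$ for $i\ge2n$. Let $N=8n/s\le2^s$. By Lemma~\ref{lem:fft},
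each element of $R^N$ is the table of a unique $f=\sum_{j<N}f_j(u)B_j$ with $f_j\in\K[u]$
of degree less than $W$. Define the $\K$-linear map $\Phi:R^N\to\K[x]$ by
$\Phi(T_N(f))=\pi(f)$ for these $f$, and put $\Lambda=L\circ\Phi$. Since $8\tau s<W$,
\begin{equation}\label{eq:Lambda}
\Lambda(T_N(f))=L(\pi(f))\qquad\text{for all }f\in\cA(8\tau s,N).
\end{equation}

The form $\Lambda$ is a sum of linear forms $\Lambda_i$ on the $N$ factors of $R^N$. So,
for the pointwise product of two tables $V,V'$, we have
$\Lambda(VV')=(V')^t\,\mathbf{H}\,V$. Here $\mathbf{H}$ is block diagonal, with Hankel
blocks $[\Lambda_i(u^{p+q})]_{0\le p,q<W}$. Each block is applied by one short product.
Thus $\mathbf{H}$ has size $O(NWk)=O(n\tau k)$ and depth $O(\log d)$.

Let $\mathbf{C}$ and $\mathbf{C}'$ be the matrices of the circuits of Lemma~\ref{lem:lift}
for the two trees. For $\alpha,\alpha'\in\K^n$, write $\mathbf{C}\alpha=T_N(f)$ and
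$\mathbf{C}'\alpha'=T_N(f')$ as in that lemma. By Lemma~\ref{lem:ring}(a),
$ff'\in\cA(8\tau s,N)$. Hence~\eqref{eq:Lambda} gives
\[
(\mathbf{C}'\alpha')^t\,\mathbf{H}\,\mathbf{C}\alpha=\Lambda(T_N(ff'))
=L\big(\pi(f)\pi(f')\big)=\sum_{i,j}\alpha_i\alpha'_jL(P_iP'_j).
\]
This proves the factorization
\[
\mathbf{G}=(\mathbf{C}')^t\,\mathbf{H}\,\mathbf{C}.
\]
The bounds on size and depth now follow from Lemma~\ref{lem:lift} and (T).

Three kinds of scalars must be precomputed.
\begin{itemize}
\item Those of Lemmas~\ref{lem:fft}, \ref{lem:extra} and~\ref{lem:carry}. Newton iteration
gives $\xi_0,\dots,\xi_{N-1}$ modulo $u^{O(W)}$, in $d^{O(1)}$ operations each. Every fixed
polynomial in these lemmas has $d^{O(1)}$ coefficients. It is obtained in $d^{O(1)}$
operations from $d^{O(1)}$ of the points, or from $\zeta_0,\dots,\zeta_{\log\tau}$.
\item The tables $T_{8m'}(\tilde\bS_i)$. In each stage, the degree bounds of the $\bS_i$
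sum to at most $kn$. We compute these matrices by fast multiplication, lift them by the
recursive divisions of Lemma~\ref{lem:ring}(b), and tabulate them by Lemma~\ref{lem:fft}.
\item The form $\Lambda$. The map $\Phi$ has a circuit of size $nd^{O(1)}$: apply
Lemma~\ref{lem:fft}, then use $\pi(g_0+z_hg_1)=\pi(g_0)+\zeta_h\pi(g_1)$ recursively.
Applying its transpose to the vector of moments gives $\Lambda$.
\end{itemize}
Each of the three takes $nd^{O(1)}$ operations.
\end{proof}

\paragraph*{Expansion from a recurrence.}
Let $\bM_1,\bM_2,\dots$ be $r\times r$ matrices of degree at most one. Define a tree by
taking for $\bQ^{(\ell,i)}$ the identity if $i$ is even, and
\[
\bQ^{(\ell,i)}=\bM_{2^\ell i}\,\bM_{2^\ell i-1}\cdots\bM_{2^\ell(i-1)+1}
\]
if $i$ is odd. For a leaf $i$, the factor at level $\ell$ then covers the indices from
$2^\ell\lfloor i/2^\ell\rfloor$ down to $2^{\ell+1}\lfloor i/2^{\ell+1}\rfloor+1$. So the
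polynomials of this tree are
\begin{equation}\label{eq:prefix}
P_i=\be\,\bM_i\cdots\bM_1\,\be^t.
\end{equation}
The tree is computed in $O(\M(n)\log n)$ operations.

With $r=1$ and $\bM_i=[x]$, we obtain the monomials $x^i$. With
\begin{equation}\label{eq:transition}
\bM_i=\begin{bmatrix}a_ix+b_i&c_i\\1&0\end{bmatrix},
\end{equation}
we obtain the $F_i$. Apply Theorem~\ref{th:pair} with $P_i=F_i$ and $P'_j=x^j$, and let $L$
extract the coefficient of $x^{n-1}$. Then $L(F_ix^j)$ is the coefficient of $x^{n-1-j}$ in
$F_i$. Up to the order of its rows, $\mathbf{G}$ is the matrix of $\E_n$.

\section{Decomposition Problem}\label{sec:decomp}

To invert the expansion, we need a basis dual to $(F_i)$ for some pairing $L(fg)$, and this
basis must come from a tree. When no $c_i$ vanishes, the Favard--Shohat theorem provides
one, as in~\cite{BSS}. We use instead the polynomials of Clenshaw's backward
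recurrence~\cite{Clenshaw}, which need no condition on the $c_i$. The following duality is
classical; we include its short proof.

\begin{Lemma}\label{lem:dual}
With $\bM_i$ as in~\eqref{eq:transition}, put $F_j^*=\be\,\bM_n\cdots\bM_{j+2}\,\be^t$ for
$0\le j<n$. Let $L(f)$ be the coefficient of $x^{-1}$ in $f/F_n\in\K((1/x))$. If
$A=\sum_{j<n}\alpha_jF_j$, then $\alpha_j=a_{j+1}L(AF_j^*)$.
\end{Lemma}

\begin{proof}
We have $\bM_i(x)-\bM_i(y)=a_i(x-y)\,\be^t\be$. Replacing $x$ by $y$ in
$F_n=\be\,\bM_n\cdots\bM_1\be^t$, one factor at a time from the right, gives
\[
\frac{F_n(x)-F_n(y)}{x-y}=\sum_{j<n}a_{j+1}F_j^*(x)F_j(y).
\]
Multiply by $A(x)$ and apply $L$ in the variable $x$. The left side becomes the coefficient
of $x^{-1}$ in
\[
\frac{A(x)}{x-y}-F_n(y)\,\frac{A(x)}{(x-y)F_n(x)}\in\K[y]((1/x)).
\]
The first term contributes $A(y)$. The second contributes nothing, because $\deg A<n$. Thus
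$A(y)=\sum_ja_{j+1}L(AF_j^*)F_j(y)$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:main}.}
We may assume that $n$ is a power of two and that $n\ge8$. Indeed, we can continue the
recurrence beyond index $n$ with $a_i=1$ and $b_i=c_i=0$. Both conversion matrices are
triangular, so the matrices of size $n$ are leading blocks of the larger ones.

Problem $\E_n$ was settled at the end of Section~\ref{sec:expand}. For $\D_n$, transposing
the definition of $F^*_j$ gives
\[
F^*_{n-1-j}=\be\,\bM^t_{n+1-j}\cdots\bM^t_{n-1}\bM^t_n\,\be^t .
\]
This has the form~\eqref{eq:prefix}, with $\bM^t_{n+1-i}$ in place of $\bM_i$. Apply
Theorem~\ref{th:pair} with $P_i=x^i$, $P'_j=F^*_{n-1-j}$ and the form $L$ of
Lemma~\ref{lem:dual}. The moments of $L$ are obtained from $F_n$ by one power series
inversion. The resulting circuit maps the monomial coefficients of $A$ to the values
$L(AF_j^*)$. Multiplying these by the $a_{j+1}$ gives the $\alpha_j$. \qed

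\paragraph*{Proof of Corollary~\ref{cor}.}
For (i), let $\bM_i$ be the $r\times r$ matrix with first row
$(a_ix+c_{i,1},c_{i,2},\dots,c_{i,r})$, ones on the subdiagonal and zeros elsewhere. We
still have $F_i=\be\,\bM_i\cdots\bM_1\be^t$ and $\bM_i(x)-\bM_i(y)=a_i(x-y)\be^t\be$. These
identities and $\deg F_i=i$ are all that the proof above uses.

For (ii), put $Z=\prod_{j<n}(x-x_j)$. Attach the factor $x-x_j$ to leaf $j$, and pad the
number of leaves to a power of two with factors equal to $1$. Let $\bQ^{(\ell,i)}$ be the
product of the factors below the sibling of node $(\ell,i)$. This is a tree of order one,
whose first $n$ polynomials are $Z_j=Z/(x-x_j)$. If $L(f)$ is the coefficient of $x^{-1}$
in $f/Z$, then $L(x^iZ_j)=x_j^i$. So Theorem~\ref{th:pair} gives a circuit for evaluation.
The polynomial interpolating values $v_j$ is $\sum_jv_jZ_j/Z'(x_j)$. We expand it by
pairing $(Z_j)$ with the monomials, as we did for $\E_n$. The scalars $Z'(x_j)$ are
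precomputed by fast evaluation.

The map in (iii) is the composition of those in (i) and (ii). All transposes follow
from~(T). \qed

\begin{thebibliography}{99}\small

\bibitem{Amice} Y.~Amice. Interpolation $p$-adique. \emph{Bull. Soc. Math. France} 92, 1964.

\bibitem{AKR} R.~Andrews, M.~Kumar, S.~S.~Rai. Modular composition \& polynomial GCD in the
border of small, shallow circuits. arXiv:2511.05035.

\bibitem{AW} R.~Andrews, A.~Wigderson. Constant-depth arithmetic circuits for linear algebra
problems. arXiv:2404.10839.

\bibitem{ECFFT} E.~Ben-Sasson, D.~Carmon, S.~Kopparty, D.~Levit. Elliptic curve fast Fourier
transform (ECFFT) Part I: fast polynomial algorithms over all finite fields.
arXiv:2107.08473.

\bibitem{Bini} D.~Bini. Relations between exact and approximate bilinear algorithms.
Applications. \emph{Calcolo} 17, 1980.

\bibitem{BM} A.~Borodin, R.~Moenck. Fast modular transforms. \emph{J. Comput. System Sci.}
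8, 1974.

\bibitem{BSS} A.~Bostan, B.~Salvy, \'E.~Schost. Fast conversion algorithms for orthogonal
polynomials. arXiv:0804.2373.

\bibitem{BSS2} A.~Bostan, B.~Salvy, \'E.~Schost. Power series composition and change of
basis. arXiv:0804.2337.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. \emph{Algebraic Complexity
Theory}. Springer, 1997.

\bibitem{CC} P.-J.~Cahen, J.-L.~Chabert. \emph{Integer-Valued Polynomials}. American
Mathematical Society, 1997.

\bibitem{Cantor} D.~G.~Cantor. On arithmetical algorithms over finite fields.
\emph{J. Combin. Theory Ser. A} 50, 1989.

\bibitem{CK} D.~G.~Cantor, E.~Kaltofen. On fast multiplication of polynomials over arbitrary
algebras. \emph{Acta Inform.} 28, 1991.

\bibitem{Clenshaw} C.~W.~Clenshaw. A note on the summation of Chebyshev series.
\emph{Math. Tables Aids Comput.} 9, 1955.

\bibitem{DGPRR} C.~De Sa, A.~Gu, R.~Puttagunta, C.~R\'e, A.~Rudra. A two-pronged progress in
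structured dense matrix vector multiplication. arXiv:1611.01569.

\bibitem{DHR} J.~R.~Driscoll, D.~M.~Healy, D.~N.~Rockmore. Fast discrete polynomial
transforms with applications to data analysis for distance transitive graphs.
\emph{SIAM J. Comput.} 26, 1997.

\bibitem{DR} A.~Dutt, V.~Rokhlin. Fast Fourier transforms for nonequispaced data.
\emph{SIAM J. Sci. Comput.} 14, 1993.

\bibitem{GG} J.~von zur Gathen, J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge
University Press, 1999.

\bibitem{vdH} J.~van der Hoeven. Faster Chinese remaindering. Preprint, HAL, 2016.

\bibitem{HKP} H.~J.~Hoover, M.~M.~Klawe, N.~J.~Pippenger. Bounding fan-out in logical
networks. \emph{J. ACM} 31, 1984.

\bibitem{KU} K.~S.~Kedlaya, C.~Umans. Fast polynomial factorization and modular composition.
\emph{SIAM J. Comput.} 40, 2011.

\bibitem{Kiwi} J.~Kiwi. Puiseux series polynomial dynamics and iteration of complex cubic
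polynomials. arXiv:math/0409397.

\bibitem{OAI} OpenAI. An explicit power saving for the exact discrete Fourier transform.
Preprint, github.com/openai/math, 2026.

\bibitem{PST} D.~Potts, G.~Steidl, M.~Tasche. Fast algorithms for discrete polynomial
transforms. \emph{Math. Comp.} 67, 1998.

\bibitem{ShSm} V.~Shoup, R.~Smolensky. Lower bounds for polynomial evaluation and
interpolation problems. \emph{Comput. Complexity} 6, 1997.

\bibitem{Ye} L.~Ye. Depth-size tradeoffs for the Walsh--Hadamard transform.
arXiv:2612.27217.

\end{thebibliography}

\end{document}
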